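# On convolution type kernel regression with arbitrary design distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies convolution type kernel regression estimators when nothing is assumed about the distribution of a one-dimensional design. Bandwidths are nonrandom, and boundary effects are excluded by periodic continuation. For Herrmann's estimator with a nonnegative quantile kernel we find the exact order of the largest integrated risk over all designs, Lipschitz regression functions and bounded variances. With the best bandwidths it is $n^{-(2a+2)/(4a+5)}$, where $a$ is the order to which the quantile kernel vanishes at the ends of its support. No estimator whose weights are bounded in terms of $o(n)$ neighbouring spacings is universally consistent. We then construct integration regions which remove both defects. The resulting estimator is universally consistent, attains the minimax order $n^{-2/3}$, and keeps the efficient asymptotic mean squared error at regular points. For every design and sample size, its variance averaged over the design points is at most $1+\epsilon$ times the classical asymptotic value, with $\epsilon>0$ prescribed.

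## 1 Introduction

Let $(T,Y)$ be a pair of random variables with $0\le T<1$ and $EY^2<\infty$, and consider the estimation of

$$r(t)=E(Y\mid T=t)$$

from $n$ independent copies. We number the copies so that $T_1\le\dots\le T_n$, putting tied values in random order. We write $F$ for the distribution of $T$ and $\sigma^2(t)=Var(Y\mid T=t)$. A convolution type estimator assigns an interval, its *cell*, to each observation and smooths the resulting step function:

$$\hat r(t)=\sum_i Y_i\int_{s_{i-1}}^{s_i}K_h(t-u)\,du,\qquad K_h(u)=h^{-1}K(u/h). \tag{1.1}$$

Gasser and Müller (1979) take $s_i=(T_i+T_{i+1})/2$. Under random design this inflates the asymptotic variance by the factor $3/2$. Chu and Marron (1991), Jones, Davies and Park (1994), Hall and Turlach (1995) and Herrmann (1996) remove the inflation by averaging order statistics, and Engel and Kneip (1994) by binning. For a kernel of order $k$ and a design density $f$, the common aim is the expansion

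$$E\{\hat r(t)-r(t)\}^2=\Big\{\frac{h^k}{k!}\mu_k(K)r^{(k)}(t)\Big\}^2+\frac{\sigma^2(t)M(K)}{nhf(t)}+o\Big(h^{2k}+\frac1{nh}\Big), \tag{1.2}$$

where $\mu_j(K)=\int x^jK(x)\,dx$ and $M(K)=\int K^2$.

Herrmann obtains the $s_i$ from a kernel quantile estimator. She recommends the method also for sparse regions, mixed designs and multiple data points, but her theory requires a smooth quantile function. This leads to the question treated here. What does her estimator achieve when $F$ is arbitrary, and can any choice of cells be efficient for regular designs and reliable for all others?

For other smoothers the distribution-free theory is classical. An estimator is *universally consistent* if

$$R_n=E\int\{\hat r(t)-r(t)\}^2\,dF(t)$$

tends to zero for every distribution of $(T,Y)$ with $EY^2<\infty$ (Stone, 1977). The Nadaraya-Watson estimator with a suitable kernel has this property (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980), as do modified local polynomial estimators (Stone, 1977; Kohler, 2002). For Lipschitz $r$ and bounded $\sigma^2$ the minimax order of $R_n$ is $n^{-2/3}$, and the Nadaraya-Watson estimator attains it for all $F$ (Stone, 1982; Györfi et al., 2002, Chapters 3 and 5).

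For weights built from spacings, the closest results known to us concern designs that fill the interval. Müller (1987) treats fixed designs. Borisov, Linke and Ruzankin (2021) and Linke et al. (2022) allow arbitrary dependence between design points, provided that the largest spacing tends to zero.

We show that smoothing the order statistics is not sufficient for general $F$. The worst-case rate stays slower than $n^{-1/2}$ for the nonnegative kernels considered, and universal consistency fails. The convolution form is not the cause. If the cells are obtained by smoothing the *distribution function*, with a suitable correction, then (1.1) is universally consistent and rate optimal and still satisfies (1.2). It also obeys a finite sample variance bound with essentially the constant $M(K)$ for every design. The Nadaraya-Watson and local linear estimators with the same kernel can violate this bound.

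Section 2 describes the two kinds of cells. Section 3 contains the results. Lemmas on the geometry of the cells are collected in the Appendix.

## 2 Comparison of convolution type kernel methods

Throughout, $K$ is symmetric, bounded and piecewise continuous, vanishes outside $[-1,1]$ and has integral 1. It may take negative values, and we put $\kappa=\int|K|$. The bandwidth is nonrandom with $1/n\le h\le1/8$. Positive constants $c,C$ depend only on the kernels and on the parameter $\theta$ below, unless a particular distribution is fixed.

To exclude boundary effects we regard $[0,1)$ as a circle with distance $d$. We set $T_{i+n}=T_i+1$, $Y_{i+n}=Y_i$ and $s_{i+n}=s_i+1$, and sum over all integers in (1.1). The $s_i$ are nondecreasing in $i$ and do not depend on the responses. Let $I_i=(s_{i-1},s_i)$ and $K_h^\circ(u)=\sum_{l\in\mathbb Z}K_h(u+l)$, a sum with at most one nonzero term. Then $\hat r(t)=\sum_{i=1}^nW_i(t)Y_i$, where

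$$W_i(t)=\int_{I_i}K_h^\circ(t-u)\,du,\qquad \sum_{i=1}^nW_i(t)=1,\qquad\sum_{i=1}^n|W_i(t)|\le\kappa. \tag{2.1}$$

Given the design, the mean squared error at $t$ is

$$\Big[\sum_{i=1}^nW_i(t)\{r(T_i)-r(t)\}\Big]^2+\sum_{i=1}^nW_i(t)^2\sigma^2(T_i). \tag{2.2}$$

Let $R_n^*$ be the supremum of $R_n$ over all distributions with $|r(s)-r(t)|\le d(s,t)$ and $\sigma^2\le1$, where $F$ is unrestricted. A nonperiodic Lipschitz problem on an interval can be placed on one half of the circle, so our upper bounds cover it as well.

### 2.1 Smoothing the order statistics

Let $K_s$ be a symmetric probability density on $[-1,1]$ such that, for some $a\ge0$ and $c_1,c_2>0$,

$$c_1(1-|y|)^a\le K_s(y)\le c_2(1-|y|)^a,\qquad |y|<1. \tag{2.3}$$

The uniform, Epanechnikov and biweight kernels have $a=0,1,2$. For a second bandwidth $g$ put $m=ng$, $Q(x)=T_{\lceil x\rceil}$ and

$$S(x)=\int Q(x-my)K_s(y)\,dy,\qquad s_i=S(i). \tag{2.4}$$

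This is the periodic form of Herrmann's definition (2.5), with $n$ in place of $n+1$. The case $m=1$ is the Gasser-Müller estimator. Uniform $K_s$ with integer $m$ gives the proposal of Chu and Marron.

### 2.2 Smoothing the distribution function

Every nondecreasing function $G$ with $G(u+1)=G(u)+n$ defines cells by

$$s_i=\tfrac12\big[\inf\{u:G(u)\ge i\}+\inf\{u:G(u)>i\}\big], \tag{2.5}$$

and then $i-1\le G\le i$ on $I_i$. The counting function $N(u)=\max\{i:T_i\le u\}$ gives the Gasser-Müller cells. For a symmetric, bounded, piecewise continuous probability density $L$ on $[-1,1]$ put

$$G_L(u)=\int N(u+hx)L(x)\,dx,\qquad\text{so that}\qquad G_L'(u)=\sum_{j=1}^nL_h^\circ(T_j-u)\quad\text{a.e.} \tag{2.6}$$

Inverting $G_L$ gives the quantile estimator of Nadaraya (1964) and Azzalini (1981). Weights proportional to the reciprocal of a density estimate are discussed by Jones et al. (1994).

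Our reason for using $G_L$ is an exact identity. If $K\ge0$, then arbitrary cells satisfy

$$\sum_{j=1}^nW_i(T_j)=G_K(s_i)-G_K(s_{i-1}).$$

Hence the cells of $G_K$ make the smoother matrix $(W_i(T_j))$ *doubly stochastic*. Conversely, the residuals sum to zero for all responses only if $G_K(s_i)-i$ is constant. Doubly stochastic smoothers are usually obtained by iterative matrix scaling (Milanfar, 2013). Here a single inversion suffices.

These cells have a design-dependent bias, see Proposition 6 (ii). To remove it we use a much less smoothed function,

$$H(u)=\frac1{2\gamma}\int_{u-\gamma}^{u+\gamma}N(v)\,dv,\qquad\gamma=(h/n)^{1/2}\le h,$$

and force it to increase at least as fast as $\theta G_L$. For fixed $0<\theta\le1$ let

$$\begin{aligned}Z(v)&=\operatorname{median}\big\{(1-\theta)N(v-h),\ H(v)-\theta G_L(v),\ (1-\theta)N(v+h)\big\},\\ G(u)&=\theta G_L(u)+\sup_{v\le u}Z(v).\end{aligned} \tag{2.7}$$

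We call the cells of this $G$ the *$(L,\theta)$-cells*. They depend on $h$, but there is no second bandwidth to select. For $\theta=1$ we have $G=G_L$. For $\theta<1$ we shall see that $G=H$ with high probability wherever the design is regular.

### 2.3 Examples

Suppose that $p\ge2$ observations share the design point $t$ and that all other points are at distance more than $2h$. At $t$ the Gasser-Müller estimator gives weight $1/2$ to two of these observations and ignores the rest. The $(K,1)$-cells, for $K\ge0$, give each of them the weight $1/p$. For $p=n$ the cells (2.4) use only $O(1+ngh^{1/(a+1)})$ observations, as the proof of Proposition 2 shows.

Next take $1/h$ equally spaced points with $nh$ replicates each, constant variance $\sigma^2$ and the Epanechnikov kernel. At the design points the Nadaraya-Watson and local linear fits are the group means. They are unbiased and have variance $\sigma^2/(nh)$. The classical formula gives $M(K)\sigma^2/(nh)=0.6\,\sigma^2/(nh)$. By Proposition 4 below, the $(K^2/M(K),1)$-cells never exceed this value on average, for this design or any other.

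## 3 Consistency results and rates for arbitrary designs

We begin with a limit that applies to all cells.

**Proposition 1:** *Every estimator (1.1) satisfies $R_n^*\ge c\{h^2+(nh)^{-1}\}$. This remains true if the supremum is restricted to the single regression function $r_0(t)=\sin(2\pi t)/(2\pi)$.*

**Proof of Proposition 1:** Fix $e\in(0,1]$ with $\int|K(x+2e)-K(x)|\,dx\le1$. Let $T=\pm eh$ with equal probabilities and $Y=r_0(T)=\pm\rho$, where $\rho\ge2eh/\pi$. The step function in (1.1) is bounded by $\rho$, so $|\hat r(eh)-\hat r(-eh)|\le\rho$. The true difference is $2\rho$. Hence $R_n\ge\rho^2/4$.

Now let $F$ be uniform and $\sigma^2=1$. Let $\nu(t)$ be the number of nonzero $W_i(t)$. Since $W_i$ vanishes outside a set of measure $|I_i|+2h$, we have $\int_0^1\nu\le1+2nh$. By (2.1), $\sum_iW_i(t)^2\ge1/\nu(t)$. Jensen's inequality gives $R_n\ge1/(1+2nh)$. □

We shall use an exchangeability argument in the manner of Stone (1977). Adjoin a further independent copy $(T,Y)$ to the sample. Let $(\bar T_j,\bar Y_j)$ be the ordered sample of all $n+1$ pairs, continued with period $n+1$. Given this sample, the rank of the new pair is uniform on $\{1,\dots,n+1\}$, and $R_n=E\{\hat r(T)-r(T)\}^2$.

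**Proposition 2:** *Let $K_s$ satisfy (2.3) and let $1/n\le g,h\le1/8$. Uniformly in $n$, $g$ and $h$, the estimator with cells (2.4) satisfies*

$$R_n^*\asymp\min\Big\{1,\ h^2+\frac1{nh}+g+\frac1{ng\,h^{1/(a+1)}}\Big\}. \tag{3.1}$$

*Consequently $\inf_{g,h}R_n^*\asymp n^{-(2a+2)/(4a+5)}$.*

**Proof of Proposition 2:** By (2.1) and (2.2), $R_n^*\le2\kappa^2$. Let the new point $T$ have rank $l+1$, so that $T_l\le T\le T_{l+1}$. Put $q=\lceil2m\rceil+1$ and

$$D=T_{l+q}-T_{l+1-q}=\bar T_{l+1+q}-\bar T_{l+1-q}.$$

Since $2q-1\le n$, we have $D\le1$. Exchangeability gives $ED=2q/(n+1)\le8g$. Substituting $u=S(x)$ in (2.1),

$$W_i(T)=\int_{i-1}^iK_h^\circ(T-S(x))S'(x)\,dx .$$

By Lemma 1, the conditional bias is at most $\kappa(2h+D)$ in absolute value. By the same lemma, the conditional variance is at most

$$\kappa\max_i|W_i(T)|\le C\,\frac{h^{a/(a+1)}+D}{mh}.$$

Taking expectations and using $D^2\le D$ and $g/(mh)=1/(nh)$ proves the upper bound.

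For the lower bound, Proposition 1 supplies $h^2+(nh)^{-1}$. Let $\Phi$ be the distribution function of $K_s$.

*The term $g$.* Put $e=1/(8c_2)\le1/4$. Let $T=1/4$ with probability $p=eg/2$ and $T=0$ otherwise, and let $Y=r_0(T)$. The number $b$ of sample points at $1/4$ is at most $em$ with probability at least $1/2$, by Markov's inequality. On this event, for $n-b\le x\le n$,

$$S(x)=\tfrac14\Phi\Big(\frac{x-n+b}m\Big)+\tfrac34\Phi\Big(\frac{x-n}m\Big)\in\big[\tfrac38,\tfrac58\big].$$

So the cells of the observations at $1/4$ do not meet $[1/4-h,1/4+h]$, and $\hat r(1/4)=0$. Therefore $R_n\ge p\,r_0(1/4)^2/2\ge cg$.

*The last term.* Let $T=0$ and $\sigma^2=1$. Then $S(x)=\Phi(x/m)$ for $|x|\le n/2$. A cell has nonzero weight at $0$ only if its index interval $(i-1,i)$ contains, modulo $n$, a point $x$ with

$$|x|<m\qquad\text{and}\qquad\min\{\Phi(x/m),1-\Phi(x/m)\}\le h.$$

By (2.3) this forces $m-|x|\le Cmh^{1/(a+1)}$. Thus at most $C(1+mh^{1/(a+1)})$ weights are nonzero. They sum to 1, so $R_n\ge c\min\{1,m^{-1}h^{-1/(a+1)}\}$. This proves (3.1).

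Finally, suppose that the sum in (3.1) equals $\rho$. Then $g\le\rho$ and $h\le\rho^{1/2}$, so its last term gives $n\rho^{2+1/(2a+2)}\ge1$. The choice $g=h^2=n^{-(2a+2)/(4a+5)}$ attains this order. □

The best worst-case orders for the uniform, Epanechnikov and biweight quantile kernels are therefore

$$n^{-2/5},\qquad n^{-4/9},\qquad n^{-6/13}.$$

The exponent is decided by the behaviour of $K_s$ at the ends of its support, which plays no role in (1.2). For the Gasser-Müller estimator, $R_n^*$ does not tend to zero.

Herrmann's recommendation $g\asymp n^{-7/15}$, combined with $h\asymp n^{-1/5}$, gives $R_n^*\asymp n^{-2/5}$ if $a\ge1/2$. By Proposition 1 no cells do better at this $h$. With uniform $K_s$ the order is only $n^{-1/3}$.

Without continuity of $r$ the failure is complete. The next result needs no assumption on the form of the weights beyond (3.2).

**Proposition 3:** *Let $\hat r(t)=\sum_{i=1}^nW_i(t)Y_i$ be any estimator with*

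$$\sup_t|W_i(t)|\le c_n\,(T_{i+m_n}-T_{i-m_n}),\qquad i=1,\dots,n, \tag{3.2}$$

*where the $c_n$ are arbitrary constants and the positive integers $m_n$ are $o(n)$. For every $\epsilon>0$ there are a distribution $F$ without atoms and a function $r$ with values in $\{0,1\}$ such that $\limsup R_n\ge1-\epsilon$ for $Y=r(T)$.*

Condition (3.2) holds, for any nonrandom $h$, for the estimators of Gasser and Müller and of Priestley and Chao (1972). It holds for those of Hall and Turlach with $o(n)$ averaged order statistics. It also holds for (2.4) with $g\to0$ and a bounded $K_s$ of any order. None of these is universally consistent. Binning is not covered.

**Proof of Proposition 3:** Let $T=\sum_{k\ge1}\xi_k\lambda_k$ with independent fair digits $\xi_k\in\{0,1\}$, where $\lambda_1=1/4$ and $0<\lambda_{k+1}\le\lambda_k/4$. Fixing $\xi_1,\dots,\xi_k$ defines a *cluster of level $k$*. Its diameter is at most $2\lambda_{k+1}$, and the clusters are ordered lexicographically.

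Since $m_n=o(n)$, we can choose $n_k\uparrow\infty$ such that, with probability at least $1-1/k$, every cluster of level $2k$ contains at least $m_{n_k}$ of the $n_k$ sample points. This probability does not depend on the $\lambda$'s. We can therefore choose them afterwards so that $2n_kc_{n_k}\lambda_{k+1}\le1/k$.

Let $E_k$ be the set of support points with $\xi_{k+1}=\dots=\xi_{2k}$. It consists of the first and last subcluster of level $2k$ in each cluster of level $k$, and has probability $2^{1-k}$. Choose $k_0$ so that $\bigcup_{k\ge k_0}E_k$ has probability at most $\epsilon$. Let $r=0$ on this union and $r=1$ elsewhere.

Take $n=n_k$ with $k\ge k_0$, and suppose that the above event occurs. If $Y_i=1$, then $T_i\notin E_k$, so $T_{i-m_n}$ and $T_{i+m_n}$ lie in the same cluster of level $k$ as $T_i$. By (3.2), $|\hat r(t)|\le2nc_n\lambda_{k+1}\le1/k$ for all $t$. Hence $R_{n_k}\ge(1-1/k)^3(1-\epsilon)$. □

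We now turn to the cells of Section 2.2. The first result is deterministic in the design.

**Proposition 4:** *Let $K^2\le AL$ for a constant $A$. For every $n$ and all design points, ties included, the $(L,\theta)$-cells satisfy*

$$\sum_{i,j=1}^nW_i(T_j)^2\le\frac A{\theta h},\qquad W_i(T_j)=0\ \text{ if }d(T_i,T_j)>2h .$$

*If the design is fixed, $r$ has Lipschitz constant $\Lambda$, and the errors are uncorrelated with variances at most $\sigma^2$, then*

$$\frac1n\sum_{j=1}^nE\{\hat r(T_j)-r(T_j)\}^2\le4\kappa^2\Lambda^2h^2+\frac{A\sigma^2}{\theta\,nh}.$$

For $L=K^2/M(K)$ and $\theta=1$ the last term is $\sigma^2M(K)/(nh)$. This is exactly the variance term of (1.2) for constant $\sigma^2$, integrated against any positive density $f$. The asymptotic formula thus becomes an upper bound for all designs.

**Proof of Proposition 4:** By the Cauchy-Schwarz inequality, (2.6) and Lemma 2 (i),

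$$\sum_{j=1}^nW_i(T_j)^2\le|I_i|\sum_{j=1}^n\int_{I_i}K_h^\circ(T_j-u)^2\,du\le|I_i|\,\frac Ah\int_{I_i}G_L'\le|I_i|\,\frac A{\theta h}.$$

The lengths $|I_i|$ sum to 1, which gives the first claim.

On an interval where $G$ is constant, $G_L'=0$ almost everywhere, and hence $K_h^\circ(T_j-u)=0$ almost everywhere. So only points $u\in I_i$ with $i-1<G(u)<i$ contribute to $W_i(T_j)$. For these, Lemma 2 (ii) gives $N(u-h)<i\le N(u+h)$, so $|T_i-u|\le h$. This proves the second claim. The risk bound follows from (2.1) and (2.2). □

**Proposition 5:** *Let $|K|\le BL$ for a constant $B$. The estimator with $(L,\theta)$-cells satisfies*

$$R_n^*\le C\{h^2+(nh)^{-1}\}.$$

*It is universally consistent whenever $h\to0$ and $nh\to\infty$.*

**Proof of Proposition 5:** Let $V_{ij}$ be the weight of $\bar Y_i$ in the estimate at $\bar T_j$ computed without the $j$-th pair, and let $V_{jj}=0$. Put $\delta_i=\bar T_{i+6}-\bar T_{i-6}$, so that $\sum_{i=1}^{n+1}\delta_i=12$. If $V_{ij}\ne0$, then Lemma 3 and $d\le1/2$ give $d(\bar T_i,\bar T_j)^2\le8h^2+\delta_i$.

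For the distributions in the definition of $R_n^*$, exchangeability, (2.2) and the Cauchy-Schwarz inequality yield

$$R_n\le\frac1{n+1}E\sum_{i,j}\big\{\kappa|V_{ij}|(8h^2+\delta_i)+V_{ij}^2\big\}.$$

By (2.1) and Lemma 3,

$$R_n\le8\kappa^2h^2+\frac{120\,\kappa B}{\theta n}+\frac{110\,B\|K\|_\infty}{\theta nh},$$

which is the first claim.

Now let $U$ be any square integrable function of $(T,Y)$, with sample values $U_i$. In the same way,

$$E\Big\{\sum_{i=1}^nW_i(T)U_i\Big\}^2\le\frac\kappa{n+1}E\sum_i\bar U_i^2\sum_j|V_{ij}|\le\frac{10\,\kappa B}\theta\,EU^2. \tag{3.3}$$

Given $\epsilon>0$, choose a Lipschitz function $\phi$ on the circle with $\int(r-\phi)^2dF\le\epsilon$. By truncating $Y-r(T)$ and centring it given $T$, choose a bounded $e$ with $E(e\mid T)=0$ and $E\{Y-r(T)-e\}^2\le\epsilon$.

For the response $Y'=\phi(T)+e$ the risk tends to zero by the first claim, after rescaling. Applying (3.3) to $U=Y-Y'$ gives $\limsup R_n\le C\epsilon$. □

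It remains to show that this protection costs nothing to first order at regular points.

**Proposition 6:** *Let $h\to0$ and $nh\to\infty$, and let $K$ have order $k\ge2$. Assume that $r$ and $\sigma^2$ are bounded. Assume that near $t$ the function $r$ is $k$ times continuously differentiable and $F$ has a density $f$. Let $f$ and $\sigma^2$ be continuous at $t$, with $f(t)>0$.*

*(i) If $\theta<1$, the estimator with $(L,\theta)$-cells satisfies (1.2).*

*(ii) If $K\ge0$ and $f$ is continuously differentiable near $t$, the estimator with $(K,1)$-cells satisfies (1.2) with $k=2$ and with $r''(t)$ replaced by $r''(t)+r'(t)f'(t)/f(t)$.*

The additional term in (ii) is half of that of the Nadaraya-Watson estimator. Drift terms of this kind are known for bi-stochastic kernels, see Marshall and Coifman (2019).

**Proof of Proposition 6:** Write $f_0=f(t)$. Fix a small $\eta>0$ and let $\Omega$ be the event of Lemma 4. The conditional mean squared error is bounded by (2.1) and (2.2). The complement of $\Omega$ therefore contributes $o(1/(nh))$, and we work on $\Omega$ with $n$ large.

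On $[t-3h,t+3h]$ the function $G$ is absolutely continuous, with $|G'/(nf_0)-1|\le2\eta$. The cells meeting $[t-h,t+h]$ thus have lengths $\{1+O(\eta)\}/(nf_0)=o(h)$. They belong to distinct observations, because their number is $O(nh)=o(n)$. For such a cell and $u\in I_i$ put $\tau(u)=T_i-u$. Since $i-1<G(u)<i$, Lemma 2 (ii) gives $|\tau(u)|\le h$.

Let $\bar k_i$ be the mean of $K_h(t-\cdot)$ over $I_i$. By Riemann approximation, $h\sum_i|I_i|\bar k_i^2\to M(K)$. So the conditional variance is

$$\sum_i|I_i|^2\,\bar k_i^2\,\sigma^2(T_i)=\frac{\sigma^2(t)M(K)+O(\eta)+o(1)}{nhf_0}.$$

By Taylor expansion, the conditional bias is

$$\frac{h^k}{k!}\mu_k(K)r^{(k)}(t)+o(h^k)+\int K_h(t-u)\{r(u+\tau(u))-r(u)\}\,du. \tag{3.4}$$

(i) Here $G=H$ on the window, and $N(u-\gamma)\le H(u)\le N(u+\gamma)$. Hence $|\tau(u)|\le\gamma$, and the integral in (3.4) is $O(\gamma)$. Since $\gamma^2=h/n=o(1/(nh))$, letting $\eta\to0$ proves (1.2).

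(ii) Put $X(u)=\{G_K(u)-N(u)\}/(nf_0)$. Almost surely there are no ties near $t$, so $N(T_i)=i$. Also $|G_K(u)-i|\le1$ on $I_i$. The definition of $\Omega$ gives

$$|\tau(u)-X(u)|\le\eta\{|\tau(u)|+\gamma\}+1/(nf_0),$$

and hence $|\tau(u)-X(u)|\le2\eta|X(u)|+C\gamma$.

The difference $G_K(u)-N(u)$ is a sum of $n$ independent terms. Each is bounded by 1 and vanishes unless the design point is within $h$ of $u$. Its variance is therefore $O(nh)$, and its mean is

$$n\int\{F(u+hx)-F(u)\}K(x)\,dx=\tfrac12nh^2\mu_2(K)\{f'(t)+o(1)\},$$

uniformly for $|u-t|\le h$. With $\beta=h^2\mu_2(K)f'(t)/(2f_0)$ we obtain

$$E\big[\{\tau(u)-\beta\}^2;\Omega\big]\le C\eta^2h^4+o(h^4)+O(\gamma^2).$$

Moreover $r(u+\tau)-r(u)=\{r'(t)+o(1)\}\tau$ uniformly. By Jensen's inequality, the integral in (3.4) equals $r'(t)\beta$ up to a remainder whose second moment on $\Omega$ obeys the same bound. Letting $\eta\to0$ completes the proof. □

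Propositions 1, 4, 5 and 6 combine to give one estimator with all the desired properties.

**Corollary:** *Given $\epsilon>0$, put $\theta=(1+\epsilon)^{-1/2}$ and*

$$L=\theta\,\frac{K^2}{M(K)}+(1-\theta)\frac{|K|}\kappa .$$

*For $1/n\le h\le1/8$, the estimator (1.1) with $(L,\theta)$-cells has the following properties.*

*(i) For every fixed design and uncorrelated errors with variances at most $\sigma^2$,*

$$\frac1n\sum_{j=1}^nVar\,\hat r(T_j)\le(1+\epsilon)\frac{\sigma^2M(K)}{nh}.$$

*(ii) $R_n^*\asymp h^2+(nh)^{-1}$, with constants depending on $K$ and $\epsilon$. This order is the best possible among all cells for each $h$. It equals $n^{-2/3}$ for $h\asymp n^{-1/3}$.*

*(iii) If $h\to0$ and $nh\to\infty$, the estimator is universally consistent. It then satisfies (1.2) at every point where the general assumptions of Proposition 6 hold.*

Indeed, the hypotheses of Propositions 4 and 5 hold with $A=M(K)/\theta$ and $B=\kappa/(1-\theta)$.

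## A Appendix

### A.1 On smoothed order statistics

With $\Delta_j=T_{j+1}-T_j$, definition (2.4) gives

$$mS'(x)=\sum_j\Delta_jK_s\Big(\frac{x-j}m\Big)\quad\text{a.e.} \tag{A.1}$$

**Lemma 1:** *Assume the conditions of Proposition 2. Let $T_l\le t\le T_{l+1}$, $q=\lceil2m\rceil+1$ and $D=T_{l+q}-T_{l+1-q}$. For almost every $x$ with $|S(x)-t|\le h$,*

$$|Q(x)-t|\le2h+D,\qquad mS'(x)\le C\{h^{a/(a+1)}+D\}.$$

**Proof of Lemma 1:** If $|x-l|\le m$, both $Q(x)$ and $t$ lie in $[T_{l+1-q},T_{l+q}]$. Only indices with $|j-l|\le q-1$ occur in (A.1). Hence $|Q(x)-t|\le D$ and $mS'(x)\le c_2D$.

Let $x>l+m$. Then $Q(x-my)\ge t$ for all $|y|\le1$, and $Q(x-my)\ge Q(x)$ for $y\le0$. Therefore

$$0\le\tfrac12\{Q(x)-t\}\le S(x)-t\le h.$$

Only indices $j>l$ occur in (A.1), and

$$\sum_{j>l}\Delta_j\Phi\Big(\frac{x-j}m\Big)=S(x)-T_{l+1}\le h.$$

Condition (2.3) implies $K_s\le C\Phi^{a/(a+1)}$. The spacings with $|j-x|\le m$ sum to at most 1. Hölder's inequality now gives $mS'(x)\le Ch^{a/(a+1)}$.

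The case $x<l-m$ is symmetric, with $1-\Phi$ in place of $\Phi$. □

### A.2 On smoothed distribution functions

**Lemma 2:** *For any $0<\gamma\le h$, the function $G$ in (2.7) is nondecreasing, satisfies $G(u+1)=G(u)+n$, and has the following properties.*

*(i) $\theta\int_JG_L'\le\sup_JG-\inf_JG$ for every bounded interval $J$.*

*(ii) $N(u-h)\le G(u)\le N(u+h)$.*

*(iii) The supremum in (2.7) may be restricted to $u-2h\le v\le u$.*

*(iv) Let $\bar G$ be built from another counting function $\bar N$ with the same $L,\theta,h,\gamma$. If $0\le\bar N-N\le1$ on $[u-3h,u+h]$, then $|\bar G(u)-G(u)|\le2$.*

**Proof of Lemma 2:** The relation $G(u+1)=G(u)+n$ is inherited from $N$. The function $G-\theta G_L$ is a running supremum, so it is nondecreasing. This gives monotonicity and (i).

We have $N(u-h)\le G_L(u)\le N(u+h)$ and

$$(1-\theta)N(u-h)\le Z(u)\le\sup_{v\le u}Z(v)\le(1-\theta)N(u+h),$$

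which gives (ii). For $v\le u-2h$ we have $Z(v)\le(1-\theta)N(u-h)\le Z(u)$, which gives (iii).

In (iv), the values of $G_L$ and $H$ on $[u-2h,u]$ increase by amounts in $[0,1]$. Each argument of the median thus changes by an amount in $[-\theta,1]$, and so does $Z$. By (iii), $-\theta\le\bar G(u)-G(u)\le1+\theta$. □

**Lemma 3:** *Let $|K|\le BL$, and define $V_{ij}$ and $\delta_i$ as in the proof of Proposition 5. For arbitrary $n+1$ design points,*

$$\sum_j|V_{ij}|\le\frac{10B}\theta,\qquad\sum_{i,j}V_{ij}^2\le\frac{110B\|K\|_\infty}{\theta h},$$

*and $V_{ij}\ne0$ implies $d(\bar T_i,\bar T_j)\le2h+\delta_i$.*

**Proof of Lemma 3:** Let $\bar N$, $\bar G_L$ and $\bar G$ belong to the full sample, using the same $h$ and $\gamma$. For $i\in\mathbb Z$ define the intervals

$$J_i=\{u:|\bar G(u)-i|\le5\}.$$

Then $J_{i+n+1}=J_i+1$, and every $u$ lies in at most 11 of them. Hence, using Lemma 2 (i),

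$$\sum_{i=1}^{n+1}|J_i|\le11,\qquad\int_{J_i}\bar G_L'\le\frac{10}\theta. \tag{A.2}$$

Fix $j\in\{1,\dots,n+1\}$ and delete $\bar T_j$ with its periodic copies. Let $N$ and $G$ belong to the reduced sample. The point with reduced index $i'$ has full index $\pi(i')$, where

$$\pi(i')=i'\quad(j-n\le i'<j),\qquad\pi(i')=i'+1\quad(j\le i'<j+n),$$

and $\pi(j-n-1)=j-n-2$, $\pi(j+n)=j+n+2$.

On $[\bar T_j-1,\bar T_j)$ we have $N=\bar N$, and on $[\bar T_j,\bar T_j+1)$ we have $N=\bar N-1$. On both intervals $j-n-1\le N\le j+n-1$.

Let $|u-\bar T_j|\le h$, and let $u$ lie in the reduced cell with index $i'$. By Lemma 2 (ii), $j-n-1\le i'\le j+n$, so $|\pi(i')-i'|\le2$. Also $|G(u)-i'|\le1$, and $|\bar G(u)-G(u)|\le2$ by Lemma 2 (iv). Thus $u\in J_{\pi(i')}$. Summing over periodic copies gives

$$|V_{ij}|\le\int_{J_i}|K_h^\circ(\bar T_j-u)|\,du. \tag{A.3}$$

Summing (A.3) over $j$ and using (2.6) and (A.2) proves the first bound. The Cauchy-Schwarz inequality and $K^2\le B\|K\|_\infty L$ give

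$$\sum_jV_{ij}^2\le|J_i|\,\frac{B\|K\|_\infty}h\int_{J_i}\bar G_L',$$

and (A.2) proves the second.

Finally, for $u\in J_i$, Lemma 2 (ii) gives $\bar T_{i+6}>u-h$ and $\bar T_{i-5}\le u+h$. Hence $|\bar T_i-u|\le h+\delta_i$, and the last claim follows from (A.3). □

### A.3 On regular points of the design

**Lemma 4:** *Let $F$ have a density near $t$ which is continuous at $t$, with $f_0=f(t)>0$. Let $h\to0$ and $nh\to\infty$. For sufficiently small fixed $\eta>0$, let $\Omega$ be the event that*

$$|N(v)-N(u)-nf_0(v-u)|\le\eta\,nf_0\max\{v-u,\gamma\}\qquad\text{for all }u<v\text{ in }[t-6h,t+6h].$$

*Then $P(\Omega^c)=o(1/(nh))$. For large $n$ the following hold on $\Omega$ and on the interval $[t-3h,t+3h]$: $G=H$ if $\theta<1$, and for every fixed $\theta\le1$ the function $G$ is absolutely continuous with $|G'/(nf_0)-1|\le2\eta$ a.e.*

**Proof of Lemma 4:** Cover $[t-6h,t+6h]$ by $O(h/\gamma)$ consecutive intervals of length $\eta\gamma/8$. By Chernoff's bound, all their counts lie within the factors $1\pm\eta/4$ of $nf_0\eta\gamma/8$, except with probability $O((h/\gamma)e^{-c_\eta n\gamma})$. Since $h/\gamma=n\gamma=(nh)^{1/2}$, this probability is $o(1/(nh))$. Approximating $(u,v]$ from inside and outside by these intervals shows that the bounds on the counts imply $\Omega$.

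Now work on $\Omega$ with $|u-t|\le5h$. The definition of $H$ gives

$$|H'(u)/(nf_0)-1|\le\eta\quad\text{a.e.},\qquad|H(u)-N(u)|\le2nf_0\gamma.$$

Enclose $L$ between two nonnegative step functions on $[-1,1]$ whose integrals are within $\eta/3$ of 1. After scaling by $h$, their steps are longer than $\gamma$ for large $n$. Hence

$$|G_L'(u)/(nf_0)-1|\le2\eta\quad\text{a.e.}$$

This settles the case $\theta=1$.

Let $\theta<1$, and take $\eta$ so small that $1-\eta>\theta(1+2\eta)$ and $2\eta<(1-\theta)(1-\eta)$. The first condition makes $H-\theta G_L$ increasing on $[t-5h,t+5h]$. The symmetry of $L$ gives $|G_L(u)-N(u)|\le\eta nf_0h$. For large $n$ we have $2\gamma\le\eta h$, and therefore

$$|H(u)-\theta G_L(u)-(1-\theta)N(u)|\le2\eta\,nf_0h<(1-\theta)\,|N(u\pm h)-N(u)|.$$

So the median in (2.7) equals $H-\theta G_L$ on $[t-5h,t+5h]$. By Lemma 2 (iii), for $|u-t|\le3h$ the supremum is attained at $v=u$. Thus $G(u)=H(u)$. □
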